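\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\pre}{\mathrm{pre}}

\title{Equivalence of polynomially conditioned multilevel Toeplitz systems and arbitrary grid systems, with applications to preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving $d$-level Toeplitz systems, for fixed $d\ge2$, when the condition number and the inverse of the required accuracy grow at most polynomially with the order $N$. Previous negative results show that particular matrix algebras do not contain optimal preconditioners. Here we identify an obstruction that applies to every method. Up to a factor $N^\delta$, with $\delta>0$ arbitrarily small, the problem is equivalent to solving arbitrary polynomially conditioned nearest neighbour systems on a $d$-dimensional grid with $N$ sites. The grid systems may have variable coefficients and may be nonsymmetric or indefinite, while the Toeplitz matrices may be required to be positive definite with an even nonnegative symbol. A corresponding equivalence holds for the cost of applying essentially spectrally equivalent preconditioners, even for the sequences $\{T_n(f)\}_n$ generated by a fixed symbol whose only zero is at the origin and which is bounded below by a power of $|t|$. All these sequences have such preconditioners of cost $N^{1+o(1)}$ if and only if all polynomially conditioned positive definite grid matrices do.
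\end{abstract}

\section{Introduction}

The aim of this paper is to determine how difficult it is to solve an ill conditioned system with the $d$-level Toeplitz matrix $T_n(f)$. This matrix has order $N=n^d$, and its entry with multi-indices $(j,k)$ is $a_{j-k}$, where
\[
a_l=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}f(t)\exp(-\mathbf{i}\,l\cdot t)\,dt .
\]
A product with $T_n(f)$ costs $O(N\log N)$ operations. When $f$ is nonnegative and has zeros, one looks for a preconditioner of comparable cost that keeps the number of conjugate gradient steps bounded.

For $d=1$ there are superfast direct methods \cite{AG}, and band Toeplitz preconditioners handle zeros of even order \cite{Chan}. Noutsos, Serra-Capizzano and Vassalos \cite{NSV} analyze the $\tau$ preconditioner for a single zero of arbitrary real order, and they propose the multilevel case for further research. For $d\ge2$, optimal multigrid methods are known for particular structures and symbols; see for instance \cite{ADS}. On the other hand, the usual trigonometric matrix algebras provide in general neither a proper cluster \cite{ST} nor essential spectral equivalence \cite{NSV04}. These negative results leave open whether some other way of exploiting the Toeplitz structure could succeed for all ill conditioned symbols.

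We show that this question is equivalent to one in which no Toeplitz structure appears. A \emph{grid system} is a linear system whose unknowns and equations sit on a $d$-dimensional grid and interact only with their neighbours. Its coefficients are otherwise arbitrary. Finite difference schemes for high frequency waves in heterogeneous media are examples, and no almost linear solver is known for this class. For fixed $d\ge2$, polynomial conditioning and inverse polynomial accuracy, we prove the following.
\begin{itemize}
\item The inverse of any grid matrix of side $m$ can be read off from the Fourier transform of the inverse of one positive definite $d$-level Toeplitz matrix of side $n\le m^{1+\delta}$ (Theorem~\ref{th:main}). This is the main result.
\item Toeplitz systems with even nonnegative symbols, general Toeplitz systems and grid systems have the same complexity exponent (Theorem~\ref{th:sol}).
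\item For the cost of applying a preconditioner, the whole difficulty is already present among fixed symbols with a single zero that satisfy $c|t|^\theta\le f(t)\le C|t|^s$. Here $s$ may be prescribed and $\theta$ depends on $f$ (Theorem~\ref{th:pre}).
\end{itemize}
These are unconditional equivalences. They do not determine the common exponent, and they are not unconditional superlinear lower bounds.

The closest earlier results are the hardness theorems of Kyng and Zhang \cite{KZ} for truss and related matrices, of Ding, Kyng, Probst Gutenberg and Zhang \cite{DKPZ} for Laplacians of simplicial complexes, and of Augenstein \cite{Aug} for Maxwell's equations. Those families are sparse, and their connectivity or coefficients can be chosen locally. From \cite{KZ,DKPZ} we borrow the preliminary reduction to averaging equations. The passage from Toeplitz to Cauchy-like matrices, and the compression of the Cauchy kernel, are standard in fast one-level solvers \cite{GKO,MRT}. The easy direction of our equivalence combines them with the exponential sums of \cite{YR,BM}.

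The difficulty in the other direction is that the Cauchy kernel acts along entire lines of the frequency grid. There are only $dn^{d-1}$ lines, and almost $n^d$ unknowns must share them. Sharing turns each unknown from a number into a slowly varying function, and this creates spurious solutions. We remove them by tying the smoothness of each function to the place of its unknown in a nested dissection \cite{Geo}, and by propagating smallness from one scale to the next, in the spirit of the three circles theorem.

Section~\ref{sec:prel} fixes the notation and the measures of cost, and Section~\ref{sec:tools} collects the tools. The two reductions are proved in Section~\ref{sec:main} and applied in Section~\ref{sec:appl}. Section~\ref{sec:final} discusses their limits.

\section{Preliminaries}\label{sec:prel}

The dimension $d\ge2$ is fixed, and $\|\cdot\|$ is the Euclidean or spectral norm. Consider the unit vectors
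\[
\ev(t)=N^{-1/2}\bigl(\exp(-\mathbf{i}\,k\cdot t)\bigr)_k,\qquad k\in\{-\tfrac{n-1}2,\dots,\tfrac{n-1}2\}^d .
\]
A measure $\mu$ on the torus generates the $d$-level Toeplitz matrix
\[
T_n[\mu]=\int\ev(t)\ev(t)^*\,d\mu(t).
\]
The measure $Nf\,dt/(2\pi)^d$ gives $T_n(f)$. We call $n$ the \emph{side} of the matrix, and \emph{even} always means even in each variable.

Given a factorization $n=W\Omega$ into integers, we use the coordinates $\xi=\Omega t/(2\pi)\in[0,\Omega)^d$ and write $\ev(\xi)$ for the corresponding vector. Let
\[
Y=\{(k+\tfrac12)/W:\ 0\le k<n\}.
\]
The matrix $F$ with rows $\bigl(\prod_i\sin\pi Wy_i\bigr)\ev(y)^*$, $y\in Y^d$, is unitary and can be applied by the FFT. Summing a geometric series gives
\begin{equation}\label{eq:kernel}
(F\ev(\xi))_y=\prod_{i=1}^d\frac{\cos\pi W\xi_i}{\pi W}\,\kappa(y_i-\xi_i),
\qquad \kappa(w)=\frac{\pi/\Omega}{\sin(\pi w/\Omega)} .
\end{equation}
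Each factor is real and has modulus at most one. If $\xi_i\in Y$, the factor is $\pm1$ for $y_i=\xi_i$ and zero otherwise. Note also that $\kappa(w)=O(1/\mathrm{dist}(w,\Omega\Z))$.

A \emph{line in direction $i$} is obtained by fixing all coordinates except the $i$th at values in $Y$. A \emph{source} is a point $z$ of such a line with $z_i\in W^{-1}\Z$. By (\ref{eq:kernel}), the vector $F\ev(z)$ equals $\pm\kappa(y_i-z_i)/(\pi W)$ on that line and vanishes elsewhere.

\begin{definition}
A grid matrix of side $m$ is a real square matrix whose rows and columns are attached to sites in $\{0,\dots,m-1\}^d$, and whose nonzero entries join sites at $\ell^\infty$ distance at most one. It belongs to ${\cal G}_d(\gamma)$ if each site has at most $(\log m)^\gamma$ rows and columns and $\|A\|,\|A^{-1}\|\le m^\gamma$.

The class ${\cal T}_d(\gamma)$ consists of the complex $d$-level Toeplitz matrices with $\|T\|,\|T^{-1}\|\le n^\gamma$. The subclass ${\cal T}^+_d(\gamma)$ consists of those generated by a bounded, even, nonnegative function.
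\end{definition}

A family is \emph{polynomially conditioned} if it lies in one of these classes for a fixed $\gamma$. We count arithmetic operations, comparisons and evaluations of elementary functions at unit cost.

\begin{definition}
For ${\cal C}={\cal G}_d,{\cal T}_d,{\cal T}_d^+$, let $\sol({\cal C})$ be the infimum of the $a>1$ with the following property. For every $\gamma$ there is an algorithm which, given $A\in{\cal C}(\gamma)$ of side $m$ and a vector $b$, returns $x$ with $\|x-A^{-1}b\|\le m^{-\gamma}\|b\|$ in $O(m^{da})$ operations. A Toeplitz matrix is given by its coefficients $a_l$, and a grid matrix by its nonzero entries and their sites.
\end{definition}

As in \cite{NSV}, positive definite sequences $\{A_k\}$ and $\{P_k\}$ are \emph{essentially spectrally equivalent} if the eigenvalues of $P_k^{-1}A_k$ lie in a fixed interval $[\alpha,\beta]\subset(0,\infty)$, apart from a bounded number that exceed $\beta$. The \emph{cost} of a matrix $X$ is the least number of additions and multiplications by constants in a straight line program for $b\mapsto Xb$. No structure is imposed, and the work of finding the program is not counted.

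\begin{definition}
Let $\{A_k\}$ be a polynomially conditioned sequence of real symmetric positive definite grid or Toeplitz matrices, with sides $m_k\to\infty$. Then $\pre\{A_k\}$ is the infimum of the $a>1$ for which there is an essentially spectrally equivalent sequence $\{P_k\}$ with $P_k^{-1}$ of cost $O(m_k^{da})$.
\end{definition}

\section{Tools}\label{sec:tools}

We need some elementary facts about Schur complements and preconditioners, and two lemmas on sums of Cauchy kernels.

\subsection{Local programs and Schur complements}

A \emph{local program} computes intermediate values $z=Sz+Ux$, with $S$ strictly lower triangular, and returns $Vz$. Inputs, intermediate values and outputs are attached to the sites of a grid of side $m$, with $(\log m)^{O(1)}$ of them per site. Each value depends directly only on values at the same or adjacent sites. We also require $S,U,V$ and $(I-S)^{-1}$ to have norm $m^{O(1)}$.

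\begin{lemma}\label{lem:schur}
Suppose that the matrix $X=V(I-S)^{-1}U$ computed by a local program is square and $\|X^{-1}\|\le m^{O(1)}$. Then
\[
G=\begin{pmatrix}I-S&-U\\V&0\end{pmatrix}
\]
is a polynomially conditioned grid matrix, and $X^{-1}$ is the lower right block of $G^{-1}$.
\end{lemma}
\begin{proof}
The Schur complement of $I-S$ is $X$, so both claims follow from the block inversion formula.
\end{proof}

A \emph{three-term system} is one in which each equation $e$ has the form
\begin{equation}\label{eq:three}
x_{e(-1)}-2x_{e(0)}+x_{e(1)}=b_e .
\end{equation}
A slot $e(\tau)$ may be empty, in which case its term is zero. The next lemma is a local version of a reduction in \cite{KZ,DKPZ}.

\begin{lemma}\label{lem:three}
From $A\in{\cal G}_d(\gamma)$ of side $m$ one can compute, in $m^d(\log m)^{O(1)}$ operations, a polynomially conditioned three-term grid matrix $G$ of side $m$ such that a submatrix of $G^{-1}$ is within $m^{-\gamma}/2$ of $A^{-1}$.
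\end{lemma}
\begin{proof}
Round the entries of $A$ to $O(\log m)$ binary digits, so that the inverse changes by at most $m^{-\gamma}/2$. By Horner's rule and pairwise summation, each component of $Ax$ is then computed at its own site by a formula of depth $O(\log m)$ and polylogarithmic size. Only the operations $-x$, $2x$, $x/2$ and $(x+x')/2$ are needed. A change in an intermediate value is amplified by at most $2^{O(\log m)}$, so this is a local program. Apply Lemma~\ref{lem:schur}. After the rows for the last two operations are multiplied by $-2$, all rows have the form (\ref{eq:three}).
\end{proof}

\subsection{Preconditioners and approximate inverses}

\begin{lemma}\label{lem:pre}
If $a>\pre\{A_k\}$, then for every $c$ there are matrices $X_k$ of cost $O(m_k^{da})$ with $\|X_k-A_k^{-1}\|\le m_k^{-c}$. Conversely, if $a>1$ and there are $X_k$ of that cost with $\|X_k-A_k^{-1}\|\le1/(2\|A_k\|)$, then $\pre\{A_k\}\le a$.
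\end{lemma}
\begin{proof}
Take preconditioners with a cost exponent smaller than $a$. Write $P_k^{-1}=\sum_i\lambda_iv_iv_i^*$ with $A_k$-orthonormal vectors $v_i$. Subtracting $(\lambda_i-\beta)v_iv_i^*$ for each outlier moves the whole spectrum into $[\alpha,\beta]$, at a cost proportional to the order. Then $O(\log m_k)$ Richardson steps give $X_k$.

For the converse we may take $X_k$ real. By the transposition principle \cite[Chap.~13]{BCS}, the cost of $X_k^T$ is at most a constant times the sum of the cost and the order of $X_k$. The choice $P_k^{-1}=(X_k+X_k^T)/2$ puts the spectrum of $P_k^{-1}A_k$ in $[1/2,3/2]$.
\end{proof}

\subsection{Sums of Cauchy kernels}

From now on $W\ge3$ is odd, unless stated otherwise. Thus $1/2\in Y$, and $\beta+1/2\in W^{-1}\Z$ for $\beta\in Y$. The first lemma is a quantitative Runge approximation. It produces a prescribed signal on a short piece of a line and almost nothing far from that piece.

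\begin{lemma}\label{lem:pulse}
Fix $R$. Let $H,\ell,p$ be positive integers, with $H$ large in terms of $R$ and $2H^2\ell\le p\le\Omega-2H^2\ell$. Let
\[
\varphi(w)=a+a'\tan\pi(w-\beta),\qquad a,a'\in[-1,1],\quad \beta\in Y\cap(0,1),\quad\beta\ne\tfrac12 .
\]
Let $z$ range over the points $p+kH\ell$, $1\le k\le2R$, and, if $a'\ne0$, also over the points $p+\beta+\frac12+k$, $-H^2\ell\le k<H^2\ell$. There are real $c_z=O(n)$ such that, for $y\in Y$,
\[
\sum_zc_z\kappa(y-z)=O(nH^{-R})+
\begin{cases}\varphi(y),&|y-p|\le R\ell,\\ 0,&|y-p|\ge2H^2\ell.\end{cases}
\]
The constants depend only on $R$.
\end{lemma}
\begin{proof}
Let $Q(w)=\prod_{k=1}^{2R}(w-k)$, let $P$ be its Taylor polynomial of degree $R-1$ at zero, and put $\chi=P/Q$. Then $\chi(w)=1+O(|w|^R)$ near zero and $\chi(w)=O(|w|^{-R})$ at infinity. Set
\[
\psi(w)=\chi\Bigl(\frac{w-p}{H\ell}\Bigr)\varphi(w).
\]
Consider the square with centre $p+\beta$ and half side $H^2\ell$. The poles of $\psi$ inside it are simple and belong to the stated set. The two families of poles are at distance at least $1/W$, so the residues $c_z$ are $O(H\ell W)=O(n)$.

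The tangent is bounded on the boundary of the square, where therefore $\psi=O(H^{-R})$. In both ranges of $y$, the integral of $\psi(w)\kappa(y-w)/(2\pi\mathbf i)$ over this boundary is $O(nH^{-R})$. By the residue theorem it equals $\sum_zc_z\kappa(y-z)-\psi(y)$ in the first range and $\sum_zc_z\kappa(y-z)$ in the second. Finally, $\psi(y)=\varphi(y)+O(WH^{-R})$ in the first range.
\end{proof}

The values of $\varphi$ on the three lattices $\beta+\tau/W+\Z$, $\tau=-1,0,1$, form an arithmetic progression. The second lemma shows that sources on $\beta+\frac12+\Z$ force this relation.

\begin{lemma}\label{lem:average}
Fix $R$ and $k\ge2$, and let $I=[p-K,p+K]$ with $K\ge1$. Suppose that
\[
a(w)=a_0(w)+\sum_{z\in\beta+1/2+\Z}\frac{c_z}{w-z},
\]
where $a_0$ is analytic and bounded by $\Lambda$ for $|w-p|\le2K$, and $\sum|c_z|\le\Lambda$. Let $\Psi_{-1},\Psi_0,\Psi_1$ be polynomials of degree less than $R$, bounded by $\Lambda$ on $I$, with $|a-\Psi_\tau|\le\rho$ on $I\cap(\beta+\tau/W+\Z)$. Then
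\[
|\Psi_{-1}-2\Psi_0+\Psi_1|\le C_{R,k}(\rho+\Lambda K^{-k})\quad\hbox{on }I .
\]
\end{lemma}
\begin{proof}
Put
\[
\Delta[\phi]=\sum_{y\in\beta+\Z}\bigl(\phi(y-1/W)-2\phi(y)+\phi(y+1/W)\bigr).
\]
By Poisson summation, the sum of $\phi\in C_c^\infty$ over any translate of $\Z$ differs from $\int\phi$ by at most $\|\phi^{(k)}\|_{L^1}$. In particular $|\Delta[\phi]|\le4\|\phi^{(k)}\|_{L^1}$.

Fix an even nonnegative $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$. Let $\psi(w)=s^j\omega(s)$, where $s=(w-p)/K$ and $0\le j<R$. Cauchy's estimates give $\Delta[a_0\psi]=O(\Lambda K^{1-k})$. For each pole $z$ write
\[
\frac{\psi(w)}{w-z}=\psi(z)\frac{\omega((w-z)/K)}{w-z}+\frac{\psi(w)-\psi(z)\omega((w-z)/K)}{w-z}.
\]
The first term is odd about $z$. Since $\Delta$ is invariant under reflection about $z$, it annihilates this term. The second term is $K^{-1}$ times a smooth function of $s$, supported in $[-2,2]$, whose derivatives are bounded uniformly in $z$. Hence $\Delta[a\psi]=O(\Lambda K^{1-k})$.

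Now replace $a$ by $\Psi_\tau$ on each of the three lattices, and then replace the three sums by integrals. This gives
\[
\frac1K\int(\Psi_{-1}-2\Psi_0+\Psi_1)\,\psi\,dw=O(\rho+\Lambda K^{-k}).
\]
The claim follows because the Gram matrix of $1,s,\dots,s^{R-1}$ for the weight $\omega$ is invertible.
\end{proof}

We shall also use two elementary estimates, with constants depending on $k$ and $R$.
\begin{description}
\item[(P1)] A function analytic and bounded by one on a disc of radius $H\ell/2$, with $H\ge4R$, is within $O(H^{-k})$ of a polynomial of degree less than $k$ on the concentric disc of radius $R\ell$.
\item[(P2)] A polynomial of degree less than $k$ that is bounded by one at $k$ points with equal spacing $\ell$ is $O(\lambda^{k-1})$ within distance $\lambda\ell$ of those points, for $\lambda\ge1$.
\end{description}
They follow from the formulas of Taylor and Lagrange. In several variables we apply (P2) to one variable at a time.

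\section{The inverse of a multilevel Toeplitz matrix}\label{sec:main}

We now state the main result. The measure $\nu$ may be taken to be zero on a first reading. It is needed only for the fixed symbols of Theorem~\ref{th:pre}.

\begin{theorem}\label{th:main}
Let $d\ge2$, $\gamma>0$ and $0<\delta\le1$. There are $\Gamma,\eta>0$ such that the following holds for every $q>0$ and all $m\ge m_0(d,\gamma,\delta,q)$. From $A\in{\cal G}_d(\gamma)$ of side $m$ one can compute, in $O(m^{(1+\delta)d})$ operations, an integer $n\in[m,m^{1+\delta}]$, a positive measure $\mu$ and matrices $L_1,L_2$ with these properties.
\begin{enumerate}
\item The measure $\mu$ is even, is carried by the points of the mesh $(\pi/n)\Z^d$ of the torus other than the origin, and has atoms of mass at most one. Moreover $m^{-\Gamma}I\le T_n[\mu]\le2^dI$.
\item The matrix $L_1$ selects distinct coordinates, and $L_2$ is a zero-one matrix with at most one nonzero entry per row.
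\item For every positive measure $\nu$ of mass at most $m^q$ that vanishes on the cube $|t|_\infty\le m^{-\eta}$,
\begin{equation}\label{eq:main}
\bigl\|A^{-1}+L_1F\,T_n[\mu+\nu]^{-1}F^*L_2\bigr\|\le m^{-\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:three} it suffices to recover, with error $m^{-\gamma}/2$, the solution of a polynomially conditioned three-term grid system $Gx=b$ with $b$ real and $\|b\|\le1$. We denote its unknowns by $v$ and its equations by $e$.

Three integer constants will be chosen, in this order: $J$, depending on $d,\delta$; a multiple $R$ of $(d+1)^J$, depending also on $\gamma$; and $R'$, depending also on $q$. Put
\[
K=\lceil m^{1/J}\rceil,\quad H=K^{d+1},\quad\ell_j=K^{j+1},\quad\Omega_0=H^3\ell_J,\quad\Omega=K\Omega_0,\quad\varepsilon=H^{-2R}.
\]
We take $m$ large in terms of all these constants. In particular, each site has at most $K$ unknowns and $K$ equations. The notation $X\lesssim X'$ means $|X|\le Cm^cX'$, where \emph{the exponent $c$ depends only on $d,\gamma,\delta$}, while $C$ may also depend on $R$ and $R'$.

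The proof has five parts:
\begin{description}
\item[a)] we construct $\mu$, $L_1$ and $L_2$;
\item[b)] the solution of $Gx=b$ gives an energy bound for the Toeplitz system;
\item[c)] the influence of $\nu$ is confined to the lines that carry sources;
\item[d)] the unknowns are represented by polynomials that satisfy the equations locally;
\item[e)] these local relations determine $x$.
\end{description}

\medskip\noindent{\bf Proof of step a).}
{\em Blocks.} Regard the sites as points of $\{0,\dots,K^J-1\}^d$. For $0\le j\le J$, partition this set into cubes of side $K^j$, called blocks of height $j$. The \emph{height} of an unknown $v$ is the least $j$ for which one block $B(v)$ of height $j$ contains its site and all adjacent sites. Thus $1\le j\le J$, every equation involving $v$ lies in $B(v)$, and the site of $v$ lies on a face of its block of height $j-1$. Equations are given height zero.

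{\em Positions.} The site $\sigma$ is placed at the point $\Omega_0\one+M\sigma$, where $\one$ is the vector of ones and $M=I+\one\one^T$. We use this shear because $M^{-1}=I-\one\one^T/(d+1)$ has no zero entry. Note that $\|M\|_\infty=d+1$ and $\|M^{-1}\|_\infty\le2$. Write $p_v$ and $p_e$ for the positions of unknowns and equations.

For a block $B$ of height $j$, let $Q_B$ be the axis-parallel cube of half side $\ell_j$ centred at the position of the first site of $B$. For an unknown of height $j$, let $Q_v$ be the cube of half side $R\ell_j$ centred at $p_v$. Then
\begin{equation}\label{eq:nest}
B\subset B'\ \Longrightarrow\ Q_B\subset Q_{B'},\qquad Q_{B(v)}\subset Q_v .
\end{equation}

{\em Colours.} The colour of an unknown of height $j$ at the site $\sigma$ records:
\begin{itemize}
\item the height $j$ and the index of the unknown within its site;
\item one of the $2d$ faces of the block of height $j-1$ on which $\sigma$ lies;
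\item the residues $\sigma\bmod K^2$ and $\lfloor\sigma/K^{j-1}\rfloor\bmod H^3$.
\end{itemize}
The colour of an equation records its index within its site, the residue $\sigma\bmod H^3$, and the colours of its three slots, with a special symbol for an empty slot. There are at most $K^{c_1}$ colours, where $c_1$ depends only on $d$.

{\em Offsets.} The offset of $y\in Y$ is its fractional part. We choose an odd $W\le K^{c_1+1}$ large enough that the following offsets can all be different:
\begin{itemize}
\item $1/2$ and two further offsets $\zeta,\alpha_*$;
\item offsets $\alpha^2,\dots,\alpha^d$ for each colour of unknowns;
\item an offset $\alpha$ and three consecutive offsets $\beta+\tau/W$, $\tau=-1,0,1$, for each colour of equations.
\end{itemize}
We write $\alpha_v^i,\alpha_e,\beta_e$ for the offsets of the colour of $v$ or $e$. Let $O_v$ be the set of all offsets $\beta+\tau/W$ whose equation colour has the colour of $v$ in slot $\tau$. This set is nonempty, and unknowns of different colours have disjoint sets. We have $n=W\Omega\le K^{J+c_2}$ with $c_2=c_2(d)$. We fix $J$ so that $n\le m^{1+\delta/2}$ for large $m$.

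{\em Contacts and sources.} Let $v$ have height $j$ and position $p$. Put
\[
S_j=(\Z\cap[-2K,2K])\cup\{k\ell_j:0\le k<R\}.
\]
The \emph{contacts} of $v$ are the points of the sets
\[
C_v^i=\{p+(\alpha_v^i,o,\tfrac12,\dots,\tfrac12):o\in O_v\}+S_j^d,\qquad i=2,\dots,d .
\]
They lie in $Q_v$. The \emph{lines of $v$} are the lines in directions $1$ and $i$ through the points of $C_v^i$, for $i=2,\dots,d$.

The contacts of an equation $e$ with position $p$ are the points of
\[
C_e^\tau=p+(\alpha_e,\beta_e+\tau/W,\tfrac12,\dots,\tfrac12)+(\Z\cap[-K,K])^d,\qquad\tau=-1,0,1 .
\]
Its lines are the lines in direction $2$ through these points. A line of an unknown or of an equation is called \emph{active}.

On each line in direction $i$ of an unknown or equation with height $j$ and position $p$, we place sources at the coordinates $p_i+kH\ell_j$, $1\le k\le2R$. On the lines of an equation we add sources at $p_2+\beta_e+\frac12+k$, $-H^2\ell_0\le k<H^2\ell_0$. The layout has three properties.
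\begin{description}
\item[(L1)] A contact in $C_v^i$ lies on exactly two active lines, both of them lines of $v$. A contact in $C_e^\tau$ lies on a line of $e$ and, if $e(\tau)$ is not empty, on a line of $e(\tau)$ in direction $1$, inside $Q_{e(\tau)}$. It lies on no other active line.
\item[(L2)] A line is inactive if one of its fixed coordinates has offset $\zeta$.
\item[(L3)] Two distinct unknowns or equations that share a line have the same colour. If their height is $j$, their positions along that line differ by at least $10H^2\ell_j$.
\end{description}
Indeed, on an active line in direction $1$, the offset of the second coordinate determines the colour. On any other active line, the offset of the first coordinate determines both the colour and the direction. Together with $|p_e-p_{e(\tau)}|_\infty\le d+1$, this proves (L1), (L2) and the first claim of (L3).

For the second claim, let $\sigma\ne\sigma'$ be the two sites. The $d-1$ coordinates of $M(\sigma-\sigma')$ transverse to the line have modulus at most $R\ell_j$. It therefore suffices to show $|\sigma-\sigma'|_\infty\ge20H^2\ell_j$. For equations this distance is at least $H^3$. For unknowns in different blocks of height $j-1$ it is at least $(H^3-1)K^{j-1}$. Both bounds suffice.

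It remains to exclude two unknowns in the same block of height $j-1$. In that case the transverse coordinates of $M(\sigma-\sigma')$ are multiples of $K^2$, have modulus less than $\ell_j/2$, and belong to $S_j-S_j$. Hence they vanish. Then $\sigma-\sigma'$ is a nonzero multiple of a column of $M^{-1}$ and has no zero coordinate. This is impossible, since the two sites lie on the same face.

{\em The measure.} Let $Q_*$ be the cube with centre $\Omega_0\one$ and half side $R'H\ell_J$. It contains every $Q_v$. Let
\[
Z=\{\Omega_0+\zeta+kH\ell_J:\ 0\le k<R'\}.
\]
A \emph{shield point} is a point of $Y^d\cap Q_*$ that has at least one coordinate in $Z$ and lies on no active line. All contacts, sources and shield points lie in
\[
U=(\Omega_0/2,\,3\Omega_0/2)^d .
\]
In the angular variable, $U$ is contained in $|t|_\infty\le3\pi/K$. We take $\eta=1/(2J)$, so that $\nu(U)=0$.

Let $E\subset Y^d$ consist of the contacts, the shield points, and their images under reflections of the coordinates. The measure $\mu$ gives mass $\varepsilon$ to each point of $E$. It gives mass one to each point of $Y^d\setminus E$, to each source, and to each reflected source. The counting measures on $Y^d$ and on the full mesh generate $I$ and $2^dI$. So the first assertion holds with $\Gamma=2R(d+1)$, which does not depend on $q$.

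Let $g=L_2b$ be the vector on $Y^d$ that equals $b_e$ on $C_e^1$ and vanishes elsewhere. For each $v$ choose $o_v\in O_v$, and let $L_1$ select the coordinates
\[
\xi_v=p_v+(\alpha_*,o_v,\tfrac12,\dots,\tfrac12).
\]
The point $\xi_v$ is outside $E$. It lies on exactly one active line, a line of $v$ in direction $1$. By (L3) no contact or source is generated twice, so the construction takes $N(\log m)^{O(1)}$ operations.

\medskip\noindent{\bf Proof of step b).}
Let $\Phi$ have columns $F\ev(z)$, where $z$ runs over the unreflected sources. Let $D$ be diagonal, with entries $\varepsilon$ on $E$ and one elsewhere. Let $\nu'$ be $\nu$ plus the unit masses at the reflected sources. For $\lambda=FT_n[\mu+\nu]^{-1}F^*g$ we have
\begin{equation}\label{eq:split}
g=\Phi u+h+D\lambda,
\end{equation}
where
\[
u=\Phi^T\lambda,\qquad h=\int F\ev(\xi)\,\tilde u(\xi)\,d\nu'(\xi),\qquad \tilde u(\xi)=(F\ev(\xi))^T\lambda .
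\]
Define the energy
\[
{\cal E}=\lambda^Tg=\|u\|^2+\int\tilde u^2\,d\nu'+\lambda^TD\lambda .
\]

We bound it by exhibiting another representation of $g$. Apply Lemma~\ref{lem:pulse}, after scaling, to each line of each unknown and equation. Use $\varphi=x_v$ on the lines of $v$ in direction $1$, and $\varphi=-x_v$ on its other lines. On the lines of $e$, use the function $\varphi$ whose values on the three lattices are
\[
-x_{e(-1)},\qquad-x_{e(0)},\qquad b_e-x_{e(1)} .
\]
Such a function exists, with coefficients $\lesssim1$, because (\ref{eq:three}) says that these values form an arithmetic progression.

Adding all these signals gives a vector $\Phi u_0$ with $\|u_0\|\lesssim1$. By (L1) and (L3), the residual $r_0=g-\Phi u_0$ is $\lesssim H^{-R}$ at every contact. It vanishes at the shield points. It is $\lesssim H^{-R}$ at the reflected points of $E$, by the second case of Lemma~\ref{lem:pulse}. Elsewhere it is $\lesssim1$. The Cauchy--Schwarz inequality gives
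\[
{\cal E}=u^Tu_0+\lambda^Tr_0\le{\cal E}^{1/2}\bigl(\|u_0\|^2+r_0^TD^{-1}r_0\bigr)^{1/2}.
\]
Hence ${\cal E}\lesssim1$. In particular $\|u\|\lesssim1$, and (\ref{eq:split}) yields
\begin{equation}\label{eq:field}
\Phi u+h-g\lesssim H^{-R}\ \hbox{ on }E,\qquad \Phi u+h=-\lambda\lesssim1\ \hbox{ on }Y^d\setminus E .
\end{equation}

\medskip\noindent{\bf Proof of step c).}
The measure $\nu'$ vanishes on $U$. Split it into $d$ parts, so that the $i$th coordinate lies outside $(\Omega_0/2,3\Omega_0/2)$ on the $i$th part. This gives $h=\sum_ih_i$. By (\ref{eq:kernel}) and the energy bound, the restriction of $h_i$ to any line in direction $i$ extends analytically to $|w-\Omega_0|\le\Omega_0/4$, where it is $\lesssim m^q$.

Let $I_i$ denote polynomial interpolation in the $i$th variable at the nodes $Z$. These operators commute, and by (P2) they are bounded in the maximum norm on $Y^d\cap Q_*$. By (P1), $(1-I_i)h_i\lesssim m^qH^{-R'}$ there. We fix $R'$ with $m^qH^{-R'}\le H^{-R}$. Then
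\begin{equation}\label{eq:shield}
(1-I_1)\cdots(1-I_d)h\lesssim H^{-R}\quad\hbox{on }Y^d\cap Q_* .
\end{equation}

At a shield point $\Phi u=g=0$, so $h\lesssim H^{-R}$ by (\ref{eq:field}). Expand the product in (\ref{eq:shield}). By (L2), a term with two or more interpolation operators uses only values at shield points. The same is true of $I_ih$ on an inactive line in direction $i$. All these terms are $\lesssim H^{-R}$. On an active line in direction $i$ the nodes are outside $E$, and (\ref{eq:field}) gives $h\lesssim1$ at them. On such a line the polynomial $I_ih$ is therefore $\lesssim1$ throughout the disc $|w-\Omega_0|\le R'H\ell_J$. This bound no longer contains $m^q$.

Define the \emph{signal} of an active line in direction $i$ as the contribution of its own sources to $\Phi u$, plus the polynomial $I_ih$. We have shown that on $Y^d\cap Q_*$ the vector $\Phi u+h$ equals the sum of the signals of the active lines through the point, with error $\lesssim H^{-R}$. With errors of this size, (\ref{eq:field}) now gives:
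\begin{description}
\item[(S1)] at each contact, the signals add up to $g$;
\item[(S2)] at $\xi_v$, the signal equals $-\lambda(\xi_v)$.
\end{description}
Furthermore, (L3) and the placement of the sources give:
\begin{description}
\item[(S3)] on a line of an unknown of height $j$, the signal is analytic and $\lesssim1$ on the disc of radius $H\ell_j/2$ about the position of the unknown;
\item[(S4)] on a line of $e$, the signal has the form required in Lemma~\ref{lem:average}, with $p=(p_e)_2$, $\beta=\beta_e$ and $\Lambda\lesssim1$.
\end{description}
For (S4) we also use that $\kappa(w)-1/w$ is analytic and bounded for $|w|\le\Omega/2$.

\medskip\noindent{\bf Proof of step d).}
Let $\Pi_k$ be the space of polynomials of degree less than $k$ in each variable. We claim that each unknown $v$ has a polynomial $\Psi_v\in\Pi_R$ with two properties. First, it agrees with the signals on the lines of $v$ in direction $1$, inside $Q_v$, with error $\lesssim H^{-R}$. Second,
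\begin{equation}\label{eq:graded}
\max_{Q_v}|\Psi_v|\lesssim1,\qquad\min_{P\in\Pi_k}\max_{Q_v}|\Psi_v-P|\lesssim H^{-k}\quad(1\le k\le R).
\end{equation}

Let $v$ have height $j$, and collect these signals into one function $a(\xi)$. Its first variable is continuous, and the others range over a finite product set. Let $I_i^k$ be interpolation in the $i$th variable at the nodes $(\xi_v)_i+k'\ell_j$, $0\le k'<k$. By (S3), (P1) and (P2), we have $(1-I_1^k)a\lesssim H^{-k}$ in $Q_v$.

Now let $i\ge2$. On $C_v^i$, (S1) identifies $a$ with minus the signals in direction $i$, with error $\lesssim H^{-R}$. Those signals also satisfy (S3). Hence $(1-I_i^k)a\lesssim H^{-k}$ on $C_v^i$. As a function of $\xi_1$, the expression $(1-I_i^k)a$ is analytic and $\lesssim1$ on the disc in (S3). We have just bounded it at $R$ points with spacing $\ell_j$. By (P1) and (P2), the bound $\lesssim H^{-k}$ extends to the whole range of $\xi_1$ in $Q_v$.

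It follows that $P_k=I_1^k\cdots I_d^ka\in\Pi_k$ is within $\lesssim H^{-k}$ of $a$. Put $\Psi_v=P_R$. The difference $P_R-P_k$ is $\lesssim H^{-k}$ at the $R^d$ interpolation nodes, and hence on $Q_v$. This proves the claim.

For each equation define the polynomial
\[
\rho_e=\Psi_{e(-1)}-2\Psi_{e(0)}+\Psi_{e(1)}-b_e,
\]
where an empty slot contributes zero. By (L1) and (S1), the signal on a line of $e$ agrees at the three sets of contacts with $-\Psi_{e(-1)}$, $-\Psi_{e(0)}$ and $b_e-\Psi_{e(1)}$, with error $\lesssim H^{-R}$. Apply Lemma~\ref{lem:average} with $k=(d+1)R$. It gives $\rho_e\lesssim H^{-R}$ on that line for $|\xi_2-(p_e)_2|\le K$. In each other direction the lines of $e$ provide $R$ nodes with spacing $\lfloor K/R\rfloor$. By (P2),
\begin{equation}\label{eq:local}
\rho_e\lesssim H^{-R}\quad\hbox{on }Q_{\{\sigma\}},\hbox{ where $\sigma$ is the site of $e$}.
\end{equation}

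\medskip\noindent{\bf Proof of step e).}
Fix an unknown $v_0$ with site $\sigma_0$, and let $(w_e)_e$ be the row of $G^{-1}$ with index $v_0$. Then $\sum_e|w_e|\lesssim1$, and we have the polynomial identity
\begin{equation}\label{eq:dual}
\sum_ew_e\rho_e=\Psi_{v_0}-x_{v_0}.
\end{equation}
We want to evaluate it at $\xi_{v_0}$. An individual $\rho_e$ need not be small so far from its own site, so we first group the terms.

Put $\rho_B=\sum_{e\in B}w_e\rho_e$ and $k_j=R/(d+1)^j$. Let $B$ be a block of height $j<J$ that does not contain $\sigma_0$, and let $B'$ be its parent. We prove by induction on $j$ that
\begin{equation}\label{eq:induct}
\rho_B\lesssim H^{-k_j}\ \hbox{ on }Q_B,\qquad\rho_B\lesssim H^{-k_{j+1}}\ \hbox{ on }Q_{B'} .
\end{equation}
For $j=0$ the first bound follows from (\ref{eq:local}). For $j>0$ it follows by adding the second bounds for the children of $B$.

To deduce the second bound, consider an unknown $v$ that occurs in an equation of $B$. If its height is at most $j$, then its site and all its equations lie in $B$. Thus $v\ne v_0$, and the coefficient of $\Psi_v$ in $\rho_B$ is $\sum_ew_eG_{ev}=0$. If its height exceeds $j$, then $B'\subset B(v)$, and so $Q_{B'}\subset Q_v$ by (\ref{eq:nest}).

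Consequently (\ref{eq:graded}) provides $P\in\Pi_{k_j}$ with $\rho_B-P\lesssim H^{-k_j}$ on all of $Q_{B'}$. The first bound in (\ref{eq:induct}) gives $P\lesssim H^{-k_j}$ on $Q_B$. The cube $Q_{B'}$ lies in the concentric dilation of $Q_B$ by the factor $2K$. By (P2),
\[
P\lesssim K^{dk_j}H^{-k_j}=K^{-k_j}=H^{-k_{j+1}}\quad\hbox{on }Q_{B'} .
\]
This proves (\ref{eq:induct}). There are only $J$ steps, so the exponent hidden in $\lesssim$ remains independent of $R$ and $R'$.

The sites other than $\sigma_0$ are partitioned by the blocks $B$ with $\sigma_0\notin B$ and $\sigma_0\in B'$. For each of them, $\xi_{v_0}\in Q_{\{\sigma_0\}}\subset Q_{B'}$. Combining (S2), (\ref{eq:local}), (\ref{eq:dual}) and (\ref{eq:induct}), we obtain
\[
\lambda(\xi_{v_0})+x_{v_0}\lesssim H^{-k_J}.
\]
Thus $\|L_1\lambda+x\|\le Cm^cH^{-R/(d+1)^J}$, with $c$ independent of $R$ and $q$. Since $H\ge m^{1/J}$, a sufficiently large $R=R(d,\gamma,\delta)$ makes this at most $m^{-\gamma}/2$ for all large $m$. Restricting $L_1$ and $L_2$ to the indices of the submatrix in Lemma~\ref{lem:three} gives (\ref{eq:main}).
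\end{proof}

The atoms of $\mu$ have only two different masses. So $T_n[\mu]$ is the normal matrix of a weighted trigonometric least squares problem with missing samples on a mesh oversampled by two. No more general Toeplitz structure is needed to represent all grid systems.

The reduction in the opposite direction is much simpler.

\begin{theorem}\label{th:converse}
For every $\gamma$ there is $\gamma'$ with the following property. From $T\in{\cal T}_d(\gamma)$ of sufficiently large side $n$ one can compute, in $N(\log n)^{O(1)}$ operations, a matrix in ${\cal G}_d(\gamma')$ of side $n$ whose inverse contains the real form of a matrix $X$ with $\|X-FT^{-1}F^*\|\le n^{-\gamma}$.
\end{theorem}
\begin{proof}
Use (\ref{eq:kernel}) with $W=1$ and $\Omega=n$, and let $\Xi=\{\frac14,\frac34,\dots,n-\frac14\}$. The matrix $T$ is generated by the complex measure on $\Xi^d$ with weights $2^{-d}\sum_la_l\exp(\mathbf i\,l\cdot t)$, where $|l|_\infty<n$. These weights are polynomially bounded and are found by one FFT. If $D$ is their diagonal matrix, then
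\[
FTF^*=C^{\otimes d}D\,(C^T)^{\otimes d},\qquad
C_{y\xi}=\frac{\cos\pi\xi}{n\sin(\pi y/n)\sin(\pi\xi/n)}\cdot\frac1{\phi(y)-\phi(\xi)},
\]
where $\phi(\xi)=-\cot(\pi\xi/n)$. The function $\phi$ is increasing, and $|\phi(y)-\phi(\xi)|\in[1/(2n),3n]$ for $y\in Y$ and $\xi\in\Xi$.

For any fixed $c$, the function $1/s$ is approximated on this interval, with error $n^{-c}$, by a sum of $O(\log^2n)$ terms $w_k\exp(-\lambda_ks)$ with positive, polynomially bounded $w_k,\lambda_k$. Such a sum is given by the truncated trapezoidal rule for $1/s=\int_{\mathbb R}\exp(x-se^x)\,dx$; see \cite{BM}.

As in \cite{YR}, the sums $\sum_{\xi<y}\exp(-\lambda_k(\phi(y)-\phi(\xi)))x_\xi$ obey a first order recurrence along $Y\cup\Xi$, with multipliers in $(0,1]$. The sums over $\xi>y$, and those for $C^T$, are treated in the same way. Attach each point to the site given by its integer part. Applying the $2d$ one-dimensional factors and $D$ in turn gives a program with $2d+1$ stages, each with polynomially bounded amplification. It is a local program, and it computes $FTF^*$ to any prescribed inverse polynomial accuracy. Separate real and imaginary parts and apply Lemma~\ref{lem:schur}.
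\end{proof}

\section{Applications to solvers and preconditioners}\label{sec:appl}

We first pass from measures to functions. In Theorem~\ref{th:main} we have $\|L_1\|\,\|L_2\|\le m^d$ and $T_n[\mu+\nu]\ge m^{-\Gamma}I$. Put
\[
\Gamma'=2\Gamma+\gamma+d+1 .
\]
A perturbation of $T_n[\mu+\nu]$ of norm $O(m^{-\Gamma'})$ then preserves (\ref{eq:main}) with $2m^{-\gamma}$ on the right, for large $m$. Spreading each atom of $\mu$ over a cube of side $w$ changes $T_n[\mu]$ by $O(n^{d+1}w)$. So we may replace the atoms by even bumps of width
\begin{equation}\label{eq:width}
w=m^{-\Gamma'-2d-2}.
\end{equation}

\begin{theorem}\label{th:sol}
For every $d\ge2$, we have $\sol({\cal T}_d^+)=\sol({\cal T}_d)=\sol({\cal G}_d)$.
\end{theorem}
\begin{proof}
Clearly $\sol({\cal T}_d^+)\le\sol({\cal T}_d)$, and Theorem~\ref{th:converse} gives $\sol({\cal T}_d)\le\sol({\cal G}_d)$.

Let $a>\sol({\cal T}_d^+)$ and $A\in{\cal G}_d(\gamma)$. Apply Theorem~\ref{th:main} with $\gamma+1$ and $\nu=0$, and spread the atoms uniformly over centred cubes of side (\ref{eq:width}). The resulting matrix lies in ${\cal T}_d^+(\gamma')$ for a fixed $\gamma'$. Its coefficients are obtained by one FFT followed by multiplication by sinc factors. Solve the system with right-hand side $F^*L_2b$ to a sufficient inverse polynomial accuracy, and apply $-L_1F$. This solves $Ax=b$ in $O(m^{(1+\delta)da})$ operations. Since $\delta$ is arbitrary, $\sol({\cal G}_d)\le a$.
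\end{proof}

In Theorem~\ref{th:sol} the symbol depends on $n$. We now return to the setting of \cite{NSV}, where one symbol with one zero generates the whole sequence. For an integer $s\ge1$, let ${\cal F}_d^s$ be the set of even periodic functions $f\in C^s$ for which there are $c,C,\theta>0$ with
\[
c|t|^\theta\le f(t)\le C|t|^s,\qquad t\in[-\pi,\pi]^d .
\]
For a unit vector $x$, the function $N|\ev(t)^*x|^2$ has mean one and is at most $N$. So at least half of its integral lies outside $|t|_\infty\le1/n$. Hence $\|T_n(f)^{-1}\|=O(n^\theta)$, and $\{T_n(f)\}_n$ is polynomially conditioned.

\begin{theorem}\label{th:pre}
For every $d\ge2$ and $s\ge1$,
\[
\sup_{f\in{\cal F}_d^s}\pre\{T_n(f)\}_n=\sup\pre\{A_k\},
\]
where the second supremum is over all polynomially conditioned sequences of symmetric positive definite $d$-dimensional grid matrices with sides tending to infinity.
\end{theorem}
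\begin{proof}
Theorem~\ref{th:converse} reduces the approximation of $T_n(f)^{-1}$ to that of the inverse of a polynomially conditioned grid matrix $G$. We have $G^{-1}=(G^TG)^{-1}G^T$, and $G^TG$ is a positive definite grid matrix once the sites are merged in cubes of side two. Lemma~\ref{lem:pre} therefore shows that the left side is at most the right side.

For the other inequality, let $\{A_k\}\subset{\cal G}_d(\gamma)$, let $1<a<\pre\{A_k\}$, and let $0<\delta\le1$. By Lemma~\ref{lem:pre} we can pass to a subsequence along which
\begin{equation}\label{eq:hard}
\|X-A_k^{-1}\|\le\tfrac12m_k^{-\gamma}\quad\Longrightarrow\quad X\hbox{ has cost at least }m_k^{da}.
\end{equation}

Apply Theorem~\ref{th:main} with $\gamma+1$ and with a value of $q$ to be chosen, obtaining $n_k$ and $\mu_k$. Convolve $\mu_k$ with a smooth, even, nonnegative bump of integral one and width (\ref{eq:width}). Write the result as $n_k^df_k\,dt/(2\pi)^d$. Then $f_k$ is even and nonnegative, and it vanishes for $|t|_\infty\le1/n_k$. Moreover $\|f_k\|_{C^s}\le m_k^{c-1}$, with an exponent $c$ that does not depend on $q$, because $\Gamma$ does not. We may therefore choose $q=c+2d+1$.

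Fix an even integer $\theta\ge s$ with $\eta\theta\ge c+\Gamma'$. Thin out the sequence so that $m_1$ is large and
\[
m_{k+1}^{-\eta}\le1/n_k,\qquad\sum_{j>k}m_j^{-1}\le m_k^{-c-\Gamma'} .
\]
Define
\[
f(t)=\Bigl(\sum_{i=1}^d(2-2\cos t_i)\Bigr)^{\theta/2}+\sum_km_k^{-c}f_k(t).
\]
The series converges in $C^s$, and its derivatives up to order $s$ vanish at the origin. Hence $f\in{\cal F}_d^s$.

Consider the nonnegative function $m_k^cf-f_k$. On the cube $|t|_\infty\le m_k^{-\eta}$, the terms $f_j$ with $j<k$ vanish, and the remaining terms add up to $O(m_k^{-\Gamma'})$. Outside this cube the function corresponds to a measure $\nu_k$ of mass $O(n_k^dm_k^c)$, which is at most $m_k^q$ for large $k$. Therefore
\[
\bigl\|m_k^cT_{n_k}(f)-T_{n_k}[\mu_k+\nu_k]\bigr\|=O(m_k^{-\Gamma'}),
\]
and consequently
\[
\bigl\|A_k^{-1}+m_k^{-c}L_1F\,T_{n_k}(f)^{-1}F^*L_2\bigr\|\le2m_k^{-\gamma-1}.
\]

If $a'>\pre\{T_n(f)\}_n$, Lemma~\ref{lem:pre} now supplies matrices $X$ that satisfy the hypothesis of (\ref{eq:hard}) and have cost $O(m_k^{(1+\delta)da'})$. Thus $\pre\{T_n(f)\}_n\ge a/(1+\delta)$. Since $a$ and $\delta$ were arbitrary, and both suprema are at least one, the proof is complete.
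\end{proof}

Three remarks help to interpret these theorems.

First, every bound on either exponent now transfers in both directions. For example, nested dissection \cite{Geo,LRT} bounds the right side in Theorem~\ref{th:pre} by $2-2/d$. For $d=2$ the common value is therefore one, and only the set-up work, which Theorem~\ref{th:sol} counts, can be expensive. For $d=3$, any uniform improvement on the exponent $4/3$ for symbols in ${\cal F}_3^s$ would give the same improvement for all polynomially conditioned three-dimensional grid matrices.

Second, grid systems contain general sparse systems by a standard layout. Place the $r$ nonzero entries of a matrix, ordered by columns, along a path through a $(d-1)$-dimensional mesh. Copy the inputs along the path and multiply by the entries. Route the products into row order in $O(r^{1/(d-1)})$ nearest neighbour steps \cite{TK}, using the last coordinate as time, and then add them. This is a local program on $O(r^{d/(d-1)})$ sites. By Lemma~\ref{lem:schur}, if the left side in Theorem~\ref{th:pre} were one for every $d$, then every polynomially conditioned sparse matrix would have an accurate approximate inverse of cost $r^{1+o(1)}$.

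Third, Theorem~\ref{th:pre} does not conflict with positive results for a zero of exact order. If $f$ is comparable to $|t|^\theta$ with $\theta\le2$, then it is comparable to $\sum_i|t_i|^\theta$, and the spectral equivalence with $\tau$ matrices in \cite{NSV} carries over through Kronecker sums. The symbols constructed here oscillate between two different powers of $|t|$.

\section{Concluding remarks}\label{sec:final}

In every fixed dimension $d\ge2$, and under polynomial conditioning, multilevel Toeplitz systems have the same complexity exponent as arbitrary variable coefficient grid systems. Symmetry, definiteness and a nonnegative symbol do not lower this exponent. For the cost of applying a preconditioner, neither does the restriction to fixed symbols of prescribed finite smoothness with a single, polynomially bounded zero. A theory of optimal multilevel preconditioning must therefore assume more about the oscillation of the symbol, or else cover all polynomially conditioned grid matrices as well.

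The reduction is asymptotic and its constants are very large, so no numerical experiments are reported. It would be useful to know whether the overhead $m^\delta$ in Theorem~\ref{th:main} can be made polylogarithmic, and how small the gap between $s$ and $\theta$ can be in Theorem~\ref{th:pre}.

\end{document}
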